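# Identifying Networks from Consensus Dynamics with Unknown Parameters: $N$ Missing Edges Suffice for Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of consensus snapshots with unknown rates and durations reveals the eigenvectors of the graph Laplacian and their order. A standard approach is to look for the sparsest network with these ordered eigenvectors. We prove that this principle is correct for every connected undirected graph on $N$ nodes with at least $N$ missing edges and generic weights: the true Laplacian is the unique sparsest solution up to scale. For every $N\ge 6$, the statement is false with $N-1$ missing edges, although a parameter count suggests otherwise. With at most $N-3$ missing edges, uniqueness fails for every graph. The order of the eigenvectors cannot be dropped from the theorem, but it is unnecessary for graphs without leaves. Under the same assumptions and a spectral gap condition on the filters, we obtain an estimator that recovers the exact edge set from sufficiently many snapshots. If all snapshots share one filter of duration at most $N-1$, its duration and its time-varying rates are also identifiable, the rates up to order and scale.

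## I. Introduction

The couplings in a networked system often have to be inferred from measurements at the nodes. This is especially hard when each run of the system is observed only once and the parameters of the dynamics are unknown. Zhu, Schaub, Jadbabaie and Segarra [1], extending [2], studied this situation for discrete-time consensus. They showed that the sample covariance reveals the Laplacian eigenvectors and their order, even when every snapshot has its own duration and diffusion rates. To supply the missing eigenvalues, they proposed a convex surrogate for finding the sparsest Laplacian with these ordered eigenvectors.

This leaves open whether the sparsest such Laplacian is the true one. The constraints alone never decide the matter. The Laplacian of the unweighted complete graph commutes with every Laplacian, so the feasible cone always has dimension $N-1$. Whether this cone has a single sparsest ray depends on the topology.

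Earlier results on inference from eigenvectors, or *spectral templates*, do not answer this question. The feasible sets are described in [3], [4]. The guarantees in [3], [5] are conditional on rank and incoherence properties of matrices built from the templates or the covariance. The guarantees in [6] compare a finite-sample program with its population version. The closest work is that of De Castro, Espinasse and Rochet [7], building on [8]. They assume that a set of zero entries is known in advance, note that identifiability requires enough such zeros, and give sufficient conditions when the known zeros form the diagonal. In our problem no zero of the Laplacian is known in advance, so every competing edge set must be ruled out.

*Contributions:* We consider connected undirected graphs on $N$ nodes with $m$ missing edges.

1. If $m\ge N$ and the weights are generic, the Laplacian is the unique sparsest one with its ordered eigenvectors, up to scale (Theorem 1). There is no other condition on the topology. The result covers everything from trees on five or more nodes to graphs of density $1-2/(N-1)$.
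2. The threshold is sharp. For every $N\ge6$ there is a graph with $m=N-1$ for which uniqueness fails on an open set of weights. For $m\le N-3$ it fails for every graph (Theorem 2).
3. For $m\ge N$ and generic weights, the order proposed in [1], [2] can matter only if the graph has a leaf, and it does matter for stars.
4. For $m\ge N$ and generic weights, we give an estimator of the exact edge set from snapshots (Theorem 3). For a common filter of duration at most $N-1$, we show that the network and the time-varying rates are jointly identifiable (Corollary 1). Their joint estimation was left as future work in [1].

These results concern the sparsest solution itself. We make no claim about its $\ell_1$ relaxation or about unweighted graphs.

*Paper outline:* Section II reviews the model and Section III states the problems. Section IV proves the uniqueness theorem and Section V shows its limits. Section VI treats snapshots and diffusion rates, and Section VII concludes.

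*Notation:* The standard basis vectors are $e_i$ and the all-one vector is $\mathbf 1$. For a graph $G$, we write $E(G)$ for its edge set, $N_G(v)$ for the neighbors of $v$, $\bar G$ for its complement, and $m(G)=|E(\bar G)|$ for its number of missing edges. A *leaf* has one neighbor, and a *universal* node is adjacent to all others. Throughout, $N\ge3$.

## II. Preliminaries

### A. Laplacians and ordered templates

For a subspace $W\subseteq\mathbb R^N$, let $\mathcal S(W)$ be the space of symmetric matrices with range in $W$, and let $I_W$ be the orthogonal projector onto $W$. Thus $\mathcal S(\mathbf 1^\perp)$ consists of the symmetric matrices with zero row sums. The *edges* of such a matrix $X$ are the pairs $ij$, $i\neq j$, with $X_{ij}\ne0$, and their *weights* are $-X_{ij}$. If no weight is negative, $X$ is a combinatorial graph Laplacian (CGL). The space
$$\mathcal L(G)=\operatorname{span}\{(e_i-e_j)(e_i-e_j)^\top : ij\in E(G)\}$$
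has codimension $m(G)$ in $\mathcal S(\mathbf 1^\perp)$.

Let $L=V\operatorname{diag}(\lambda)V^\top$ be a CGL with eigenvalues $0=\lambda_1<\dots<\lambda_N$. The matrices with the same *ordered templates* form the cone
$$\mathcal K(V)=\{V\operatorname{diag}(\gamma)V^\top:\gamma_1\le\dots\le\gamma_N\}.$$

### B. Discrete-time consensus dynamics

As in [1], we observe $M$ snapshots
$$y_k=h_k(L)\xi_k,\qquad h_k(\lambda)=\prod_{t=1}^{T_k}\bigl(1-\alpha^{(k)}_t\lambda\bigr).\tag{1}$$
The filter $h_k$ is *admissible* for $L$ if $1\le T_k<\infty$ and all its rates lie in $(0,1/\lambda_N)$. Put
$$S_M=\frac1M\sum_k y_ky_k^\top,\qquad f_M=\frac1M\sum_k h_k^2 .$$

## III. Problem formulation

### A. Assumptions

**Assumption 1 (Dynamics).** The filters are deterministic, admissible and unknown. The inputs $\xi_k$ are independent $\mathrm N(0,\sigma^2I)$ vectors with unknown $\sigma>0$.

**Assumption 2 (Generic weights).** $L$ is the CGL of a connected graph $G$ whose positive weights are algebraically independent over $\mathbb Q$.

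For any fixed connected $G$, Assumption 2 holds with probability one if the weights have a joint density. It implies that the eigenvalues of $L$ are distinct (Lemma 1).

Under Assumption 1 we have $\mathbb E S_M=\sigma^2f_M(L)$, and $f_M$ is strictly decreasing on $[0,\lambda_N]$. Hence $\mathbb ES_M$ determines $\mathcal K(V)$. Any other CGL that produces the same $\mathbb ES_M$ through admissible filters is a decreasing function of $\mathbb ES_M$, so it lies in $\mathcal K(V)$.

### B. Formal problem statements

The scale of $L$ can be absorbed into the rates, so recovery is always meant up to scale.

**Problem 1 (exact templates).** Decide when $L$ is the unique sparsest nonzero CGL in $\mathcal K(V)$.

**Problem 2 (finitely many snapshots).** Recover $E(G)$ and estimate $L$ from $y_1,\dots,y_M$.

**Problem 3 (unknown rates).** If all snapshots share one filter, identify its duration and rates together with $L$.

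## IV. Topology identification from exact templates

The following is our main result.

**Theorem 1 (Uniqueness of the sparsest network).** *Let Assumption 2 hold with $m(G)\ge N-2$. Let $X\in\mathcal S(\mathbf 1^\perp)$ be nonzero, commute with $L$, and have at most $|E(G)|$ edges.*

*(i) $X$ has exactly $|E(G)|$ edges. If these are the edges of $G$, then $X$ is a multiple of $L$.*

*(ii) If $m(G)\ge N$ and $X\in\mathcal K(V)$, then $X$ is a multiple of $L$.*

*(iii) If $m(G)\ge N$ and $G$ has no leaf, then $X$ is a multiple of $L$.*

The competitor $X$ need not be generic, and its weights may have either sign. Part (i) follows from a dimension count (Section IV-A). Such a count cannot separate two graphs with equally many edges. To do so, we let the weights on a clique tend to infinity and repeat the count in the limit. This forces two tied graphs to have leaves in one of two configurations (Section IV-B). The order then excludes both (Section IV-C).

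### A. Matrices that commute with a generic Laplacian

The limits just mentioned are not spaces of Laplacians, so we work in a wider class. Let $b_1,\dots,b_p$ be nonzero rational vectors that span a space $W$ of dimension $n$ and cannot be split into two nonempty, mutually orthogonal groups. We call $\mathcal L=\operatorname{span}\{b_ib_i^\top\}$ a *connected space*. An example is $\mathcal L(G)$ for a connected graph $G$, with $n=N-1$.

The element $L(w)=\sum_i w_ib_ib_i^\top$ is *generic* if the $w_i$ are algebraically independent over $\mathbb Q$. We write $\mathbb F=\mathbb Q(w)$. In this subsection, eigenvalues $\lambda_k$ and eigenvectors are those on $W$, and codimensions are taken in $\mathcal S(W)$.

**Lemma 1.** *Let $L$ be a generic element of a connected space. Its characteristic polynomial on $W$ is irreducible over $\mathbb F$, and its Galois group is the full symmetric group. Consequently:*

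*(a) The eigenvalues are distinct, and no eigenvector is orthogonal to a nonzero rational vector of $W$.*

*(b) If $X\in\mathcal S(W)$ has entries in $\mathbb F$ and commutes with $L$, its eigenvalues are $\gamma_k=\varphi(\lambda_k)$ for some $\varphi\in\mathbb F[x]$. They are all equal or all distinct.*

The proof is in the Appendix. For Laplacians, (a) implies that $V$ has no zero entry. This fact and the simplicity of the spectrum are known [10], [11].

Fix a generic $L$, and let $\mathcal A\subseteq\mathcal S(W)$ be the $n$-dimensional space of matrices commuting with it. For $Y\in\mathcal S(W)$, let $\pi(Y)\in\mathbb R^{\binom n2}$ list the entries of $Y$ above the diagonal in the eigenbasis of $L$. Thus $\ker\pi=\mathcal A$.

Let $\mathcal M\subseteq\mathcal S(W)$ be a subspace with a rational basis. The space $\mathcal M\cap\mathcal A$ is defined by linear equations over $\mathbb F$, so it has a basis with entries in $\mathbb F$. Let $X=X(w)$ be an element with such entries. By algebraic independence, $X(w)\in\mathcal M$ and $X(w)L(w)=L(w)X(w)$ hold identically in $w$. Differentiate in a direction along which $L$ has derivative $Y\in\mathcal L$. The derivative $\dot X\in\mathcal M$ satisfies, in the eigenbasis,
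$$\dot X_{kl}=s_{kl}Y_{kl},\qquad s_{kl}=\frac{\gamma_k-\gamma_l}{\lambda_k-\lambda_l}\qquad(k\ne l).$$
This is the classical divided-difference formula. With $\circ$ denoting the entrywise product, it gives
$$s\circ\pi(\mathcal L)\subseteq\pi(\mathcal M).\tag{2}$$

**Lemma 2.** *Let $\mathcal L$ be a connected space of codimension $c$, with $c=0$ or $I_W\notin\mathcal L$. For generic $L$,*
$$\dim(\mathcal L\cap\mathcal A)=\max(1,n-c).$$

*Proof.* The case $c=0$ is trivial, and the dimension is always at least $\max(1,n-c)$. Suppose that $I_W\notin\mathcal L$ and that the dimension exceeds one. Choose $X\in\mathcal L\cap\mathcal A$ with entries in $\mathbb F$ and not proportional to $L$. Then $X\notin\operatorname{span}\{I_W,L\}$, so the points $(\lambda_k,\gamma_k)$ are not all collinear.

The Galois group permutes these points arbitrarily, so no three of them are collinear. We claim that the slopes $s_{kl}$ are distinct. If two disjoint pairs had the same slope, the Galois action would give
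$$s_{12}=s_{34},\qquad s_{13}=s_{24},\qquad s_{14}=s_{23}.$$
This describes a nondegenerate parallelogram with parallel diagonals, which is impossible.

By (2) with $\mathcal M=\mathcal L$, the space $\pi(\mathcal L)$ is invariant under a diagonal operator with distinct entries. It is therefore a coordinate subspace. It contains $\pi(b_1b_1^\top)$, which has no zero coordinate by Lemma 1(a). Hence $\pi(\mathcal L)=\mathbb R^{\binom n2}$, and $\dim(\mathcal L\cap\mathcal A)=n-c$. ∎

Write $\mathcal L\to\mathcal M$ if every element of $\mathcal L$ commutes with a nonzero element of $\mathcal M$. It suffices to check this for one generic element, or on a nonempty open set. Indeed, the condition says that the maximal minors of the map $X\mapsto XL(w)-L(w)X$ on $\mathcal M$ vanish, and these minors are polynomials in $w$ over $\mathbb Q$.

**Lemma 3.** *Let $\mathcal L$ be as in Lemma 2. Let $\mathcal M$ have a rational basis, with $I_W\notin\mathcal M$ and $\mathcal L\to\mathcal M$. Then*
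$$\operatorname{codim}\mathcal M\le\max(c,n-1).$$
*If $\operatorname{codim}\mathcal M=c\ge n-1$, then also $\mathcal M\to\mathcal L$.*

*Proof.* Take a nonzero $X\in\mathcal M\cap\mathcal A$ with entries in $\mathbb F$. It is not a multiple of $I_W$, so every $s_{kl}$ is nonzero by Lemma 1(b). Lemma 2 and (2) give
$$\dim\mathcal L-\max(1,n-c)=\dim\pi(\mathcal L)\le\dim\pi(\mathcal M)\le\dim\mathcal M-1,$$
which is the first claim.

For the second, consider the map $(w,t)\mapsto tX(w)$ into $\mathcal M$. The image of its derivative at $(w,1)$ contains $X\in\ker\pi$, and $\pi$ sends that image onto a space of dimension $\dim\mathcal L-1=\dim\mathcal M-1$. So the derivative is onto. Hence an open subset of $\mathcal M$ consists of matrices commuting with nonzero elements of $\mathcal L$. ∎

### B. The structure of two equally sparse solutions

Call two distinct connected graphs $G,H$ on the same $N$ nodes *rivals* if
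$$m(G)=m(H)=m\ge N,\qquad \mathcal L(G)\to\mathcal L(H),\qquad\mathcal L(H)\to\mathcal L(G).$$
Throughout this subsection $G$ and $H$ are rivals, and
$$\kappa=m-N+2\ge2 .$$
Every statement also holds with $G$ and $H$ exchanged.

**Lemma 4.** *(a) $|E(H)\setminus E(G)|\ge2$.*

*(b) If $H-v$ is connected and $v$ is not universal in $G$, then $m(G-v)\le\max(m(H-v),N-3)$.*

*Proof.* (a) Otherwise $G\cup H$ has exactly one more edge than $G$. Let $L(w)\in\mathcal L(G)$ be generic, and let $X(w)\in\mathcal L(H)$ be a nonzero commuting matrix with entries in $\mathbb F$. It is not a multiple of $L(w)$, so $X(w)\notin\mathcal L(G)$ by Lemma 2. Hence the derivative of $(w,t)\mapsto L(w)+tX(w)$ at $(w,0)$ is onto $\mathcal L(G\cup H)$. The image of this map thus contains a generic element of $\mathcal L(G\cup H)$ that commutes with a nonzero element of $\mathcal L(G)$. Since $m(G\cup H)\ge N-1$, this contradicts Lemma 2.

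(b) We may assume that $G-v$ is not complete. Give $H-v$ generic positive weights and leave $v$ isolated. The resulting matrix has kernel $\operatorname{span}\{\mathbf 1,e_v\}$ and commutes with a nonzero $Y\in\mathcal L(G)$. Since $Y$ preserves this kernel, the off-diagonal entries in column $v$ of $Y$ are equal. One of them is zero, so all are. Therefore $\mathcal L(H-v)\to\mathcal L(G-v)$, and Lemma 3 applies with $n=N-2$. ∎

A *broken clique* of $G$ is a maximal clique $Q$ of $G$ that is not a clique of $H$. Split the nodes outside $Q$ into the set $\partial Q$ of those with an $H$-neighbor in $Q$ and the set $D(Q)$ of those without one. For a broken clique of $H$, these sets are defined using $G$-neighbors.

The set $\partial Q$ is nonempty by connectivity. Also $|Q|\le N-2$, since a connected graph with a clique of size $N-1$ misses at most $N-2$ edges. In particular, $D(Q)\neq\emptyset$ when $|\partial Q|=1$.

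**Lemma 5.** *Every broken clique satisfies $|\partial Q|=1$ or $|D(Q)|\ge\kappa$.*

*Proof.* Let $W=\mathbf 1^\perp$ and $n=N-1$. Choose a rational $b\in W$ with support exactly $Q$ such that, on $Q$:

- its entries are distinct;
- the products $b_ib_j$ are distinct for distinct pairs $\{i,j\}$;
- no nonempty proper subset of its entries sums to zero.

Let $W'=W\cap b^\perp$ and $P=I_{W'}$, and define
$$\mathcal L'=P\mathcal L(G)P,\qquad \mathcal M'=\{PXP: X\in\mathcal L(H),\ Xb\in\mathbb Rb\}.$$
We will apply Lemma 3 to these subspaces of $\mathcal S(W')$.

*Step 1: $\mathcal L'$ is a connected space for a suitable $b$.* It is generated by the vectors $P(e_i-e_j)$ with $ij\in E(G)$.

If $Q=\{i,j\}$, take $b=e_i-e_j$. The nonzero generators are differences of the mutually orthogonal vectors $(e_i+e_j)/2$ and $e_a$, $a\notin Q$. These differences are taken along the edges of the connected graph obtained by contracting $ij$, so they cannot be split into orthogonal groups.

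If $|Q|\ge3$, let $x,y$ be the vectors $e_i-e_j$ of two edges that coincide or share a node. Then $x^\top y\ne0$ and
$$\|b\|^2(Px)^\top Py=\|b\|^2x^\top y-(b^\top x)(b^\top y).$$
This is a nonzero polynomial in $b$, since a definite quadratic form in two or more variables is not a product of real linear forms. All our requirements exclude only finitely many proper algebraic sets, so a rational $b$ meets them all and makes these inner products nonzero.

*Step 2: $\mathcal L'\to\mathcal M'$.* Note that $bb^\top\in\mathcal L(G)\setminus\mathcal L(H)$. Given $Y\in\mathcal L(G)$, choose $X_\tau\in\mathcal L(H)$ of unit norm commuting with $Y+\tau bb^\top$. Let $X$ be a limit point as $\tau\to\infty$.

Dividing the commutation relation by $\tau$ shows that $X$ commutes with $bb^\top$. Hence $Xb\in\mathbb Rb$, and $X$ commutes with $P$. Multiplying the relation by $P$ on both sides gives $P(X_\tau Y-YX_\tau)P=0$. In the limit, $PXP$ commutes with $PYP$. Finally $PXP\ne0$, since otherwise $X$ would be a nonzero multiple of $bb^\top$.

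*Step 3: neither space contains $P$.* The kernel of $Y\mapsto PYP$ on $\mathcal S(W)$ is $\{bz^\top+zb^\top:z\in W\}$. If $P\in\mathcal L'$, then $I_W+bz^\top+zb^\top\in\mathcal L(G)$ for some $z$. Thus $b_iz_j+b_jz_i=1/N$ on every missing edge $ij$ of $G$. Each missing edge then has exactly one end in $Q$. Since the entries of $b$ on $Q$ are distinct, each node outside $Q$ lies on at most one missing edge. This gives $m\le N-2$, a contradiction.

If $P\in\mathcal M'$, then $I_W+\theta bb^\top\in\mathcal L(H)$ for some $\theta$. Thus $\theta b_ib_j=1/N$ on every missing edge of $H$. The choice of $b$ allows at most one such pair, again a contradiction.

*Step 4: dimensions.* Every node outside the maximal clique $Q$ has a $G$-nonneighbor in $Q$. Hence $bz^\top+zb^\top\in\mathcal L(G)$ exactly when $z$ is supported on $Q$. Since $\dim\mathcal S(W)-\dim\mathcal S(W')=n$,
$$\operatorname{codim}\mathcal L'=m-n+|Q|-1.$$

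The edges of $H$ that meet $Q$ form a graph on $Q\cup\partial Q$ with, say, $t$ components. As $H$ is connected, each component meets both $Q$ and $\partial Q$. The space $\mathcal L(H)b$ is spanned by the vectors $e_i-e_j$ along these edges, so it has dimension $|Q|+|\partial Q|-t$. It contains $b$ exactly when $t=1$. The condition $Xb\in\mathbb Rb$ therefore imposes
$$\rho=|Q|+|\partial Q|-\max(t,2)$$
independent equations on $\mathcal L(H)$, and $\operatorname{codim}\mathcal M'\ge m-n+\rho$. Lemma 3, in dimension $n-1$, yields
$$\rho\le\max(|Q|-1,\;N-2-\kappa).$$

*Step 5: conclusion.* If $\rho\le|Q|-1$, then $t\le|\partial Q|\le\max(t,2)-1$, so $|\partial Q|=1$. Otherwise
$$\kappa\le|D(Q)|+\max(t,2)-2,\tag{3}$$
and it remains to exclude $t\ge3$. Pick one node of $Q$ in each component. These $t$ nodes are mutually nonadjacent in $H$. Every other node is adjacent to at most one of them, and the nodes of $D(Q)$ are adjacent to none. If $t\ge3$, then, using $N\ge2t$,
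$$m\ge\binom t2+(t-1)(N-t)+|D(Q)|\ge N+t+|D(Q)|.$$
This contradicts (3). ∎

Given Lemmas 4 and 5, the rest of the analysis of rivals is combinatorial.

**Proposition 1.** *If $G$ and $H$ are rivals, at least one of the following holds.*

*(A) Some node is a leaf in both graphs, with different neighbors.*

*(B) There are nodes $c,\ell$ with $N_G(\ell)=\{c\}$ and $N_H(c)=\{\ell\}$.*

*Proof.* Both conclusions are symmetric in $G$ and $H$, and both graphs have broken cliques. By Lemma 5, the following three cases, which refer to the broken cliques of both graphs, are exhaustive.

**Case 1: every broken clique has $|D(Q)|\ge\kappa$.** We show that this case cannot occur. Let $\beta$ denote the dimension of the cycle space of a graph, that is, edges minus nodes plus components.

Fix $e=ij\in E(G)\setminus E(H)$. Let $C_e$ be the set of common neighbors of $i$ and $j$ in $G$, and $D_e$ the set of their common neighbors in $\bar H$. Every node outside $C_e\cup\{i,j\}$ is adjacent in $\bar G$ to $i$ or $j$. So $\bar G$ has at most $|C_e|+2$ components, and
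$$\beta(\bar G)\le\kappa+|C_e|.\tag{4}$$

Every maximal clique $Q$ of $G$ containing $i,j$ is broken, and $D(Q)\subseteq D_e$. Hence $|D_e|\ge\kappa$. Choosing $Q$ to contain a given $u\in C_e$ shows that $u$ has at least $\kappa$ neighbors in $D_e$ in the graph $\bar H$.

Let $Z$ be the connected subgraph of $\bar H$ formed by $e$ and all edges joining a node of $\{i,j\}\cup C_e$ to a node of $D_e$. It has $2+|D_e|+|C_e\setminus D_e|$ nodes. Counting its edges gives
$$\beta(\bar H)\ge\beta(Z)\ge|D_e|+(\kappa-1)|C_e\setminus D_e|+\tfrac\kappa2|C_e\cap D_e|\ge\kappa+|C_e|,\tag{5}$$
where the last step uses $\kappa\ge2$.

Thus $\beta(\bar H)\ge\beta(\bar G)$. By symmetry the reverse inequality holds, so (5) is an equality throughout. In particular, every cycle of $\bar H$ lies in $Z$, and $|D_e|=\kappa$. A node of $D_e$ cannot then have $\kappa$ neighbors in $D_e$, so $C_e\cap D_e=\emptyset$. Hence $Z-e$ is bipartite, and every triangle of $\bar H$ contains $e$.

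It follows that any other edge of $\bar H$ lies in at most one triangle. But Lemma 4(a) provides a second pair $e'\in E(G)\setminus E(H)$, and it lies in $|D_{e'}|\ge2$ triangles of $\bar H$. This is a contradiction.

**Case 2: some broken clique has $|\partial Q|=|D(Q)|=1$.** Say $Q$ is a clique of $G$, with $\partial Q=\{\ell\}$ and $D(Q)=\{k\}$. Then $N_H(k)=\{\ell\}$. By Lemma 4(a), some pair in $E(H)\setminus E(G)$ differs from $k\ell$. It must be $\ell a$ with $a\in Q$.

Extend this pair to a broken clique $Q'$ of $H$. In $G$, the node $a$ is adjacent to the rest of $Q$, so $D(Q')\subseteq\{k\}$. Since $\kappa\ge2$, Lemma 5 gives $\partial Q'=\{\ell'\}$ for some $\ell'$, and hence $D(Q')=\{k\}$. Thus $N_G(k)=\{\ell'\}$, and $\ell'\ne\ell$ because $\ell\in Q'$. So (A) holds.

**Case 3: some broken clique has $|\partial Q|=1$ and $|D(Q)|\ge2$.** Then
$$m\ge|Q|\,|D(Q)|+1\ge2N-5,$$
so $\kappa\ge N-3$. A broken clique with $|D(Q)|\ge N-3$ has $|Q|+|\partial Q|\le3$. By Lemma 5, *every* broken clique therefore has $|\partial Q|=1$. We assume that (B) fails and derive a contradiction.

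Let $Q$ be any broken clique of $G$, with $\partial Q=\{\ell\}$ and $D=D(Q)\neq\emptyset$. The edges of $H$ that leave $D$ all end at $\ell$, so $D\cup\{\ell\}$ is connected in $H$. Call $v\in Q$ *removable* if $H-v$ is connected and $v$ has an $H$-nonneighbor in $Q$.

A removable node exists. If some node of $Q$ is $H$-adjacent to the rest of $Q$, fix an $H$-neighbor $a\in Q$ of $\ell$, and take an end other than $a$ of a pair in $Q$ missing from $H$. Otherwise take a node of $Q$ farthest from $\ell$ in $H$.

*Claim: every removable node $v$ is universal in $G$.*

Suppose first that $v\ell\in E(H)\setminus E(G)$. Extend $v\ell$ to a broken clique $Q'$ of $H$, so that $Q'\subseteq Q\cup\{\ell\}$. Let $c\in Q$ be an $H$-nonneighbor of $v$. All nodes of $Q\setminus Q'$ are $G$-adjacent to $v$, so $Q\setminus Q'=\partial Q'=\{c\}$. Thus the edges of $G$ that leave $D$ all end at $c$.

Choose $k\in D$ with $ck\in E(G)$, and extend $ck$ to a broken clique $Q''\subseteq D\cup\{c\}$ of $G$. An $H$-path from $k$ to $\ell$ inside $D\cup\{\ell\}$ shows that the single node of $\partial Q''$ lies in $D\cup\{\ell\}$. Every $H$-neighbor of $c$ lies in $(Q\cup\{\ell\})\setminus\{c\}$, hence outside $Q''$, and so equals that node. Therefore $N_H(c)=\{\ell\}$. The argument of this paragraph, with $(G,c)$ and $(H,\ell)$ exchanged, gives $N_G(\ell)=\{c\}$. So (B) holds, contrary to assumption.

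Hence $v\ell\notin E(H)\setminus E(G)$, and so $N_H(v)\subsetneq N_G(v)$. It follows that
$$m(G-v)>m(H-v)\ge(|Q|-1)|D|\ge N-3.$$
By Lemma 4(b), $v$ is universal in $G$. This proves the claim.

The claim, applied to a broken clique of $H$, shows that $H$ has a universal node. As $H$ has no edge between $Q$ and $D$, this node is $\ell$. Both ends of a pair in $Q$ missing from $H$ are then removable, so $G$ has two universal nodes. But for a broken clique $Q'$ of $H$, the graph $G$ has no edge between $Q'$ and $D(Q')\ne\emptyset$. Only the single node of $\partial Q'$ can be universal in $G$, a contradiction. ∎

### C. Solution to Problem 1: Break ties with the order

*Proof of Theorem 1.* Let $H$ be the graph formed by the edges of $X$. Since $L$ is generic, $\mathcal L(G)\to\mathcal L(H)$. Lemma 3 gives $m(H)\le m(G)$, hence equality. If $H=G$, Lemma 2 shows that $X$ is a multiple of $L$. This proves (i).

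Now let $m(G)\ge N$ and suppose that $H\ne G$. The graph $H$ is connected. Otherwise $X$ would annihilate a nonzero rational vector in $\mathbf 1^\perp$, and Lemma 1(a) would force all its eigenvalues to vanish. By Lemma 3, $G$ and $H$ are rivals. Both conclusions of Proposition 1 give $G$ a leaf, which proves (iii).

For (ii), write $X=V\operatorname{diag}(\gamma)V^\top$ with $0=\gamma_1\le\dots\le\gamma_N$ and $\gamma_N>0$. Recall that $V$ has no zero entry.

Under (A), some node $k$ has disjoint neighborhoods in $G$ and $H$. Then
$$0=(LX)_{kk}-L_{kk}X_{kk}=\sum_{i<j}V_{ki}^2V_{kj}^2(\lambda_i-\lambda_j)(\gamma_i-\gamma_j).$$
All terms are nonnegative and the term $(i,j)=(1,N)$ is positive, a contradiction.

Under (B), let $w>0$ and $x\ne0$ be the weights of $c\ell$ in $L$ and $X$. The eigenvalue equations at the two leaves are
$$V_{ci}=(1-\lambda_i/w)V_{\ell i},\qquad V_{\ell i}=(1-\gamma_i/x)V_{ci}.$$
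For $i\ge2$ they imply $\gamma_i\ne0$ and
$$\frac w{\lambda_i}+\frac x{\gamma_i}=1 .$$
Since $\lambda_N\ge2w$, we get $x>0$. The left side is then strictly decreasing in $i$, again a contradiction. ∎

**Remark 1 (The order cannot be dropped).** Let $G$ be a star with center $c$ and distinct weights $w_j$. Let $\ell$ be the leaf of least weight $w$. Direct computation shows that $L(L-wI)^{-1}$ is the CGL of a star with center $\ell$. Its weight is $1$ on $\ell c$ and $w_j/(w_j-w)$ on $\ell j$. So unordered eigenvectors and sparsity cannot locate the center of a star, although it has $\binom{N-1}2$ missing edges. The underlying fact about inverses of arrowhead matrices is known [15].

**Remark 2 (Related work [7], [9], [13], [14]).** The lower bound in Lemma 2 is the count noted in [7]. A similar count is used as a heuristic for a sparsification problem in [9]. Galois groups are used in [13] to show that minors of eigenvector matrices do not vanish. Our overall plan, comparing the varieties attached to two graphs, has a precedent in unlabeled rigidity theory [14].

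## V. Networks with fewer missing edges

Up to scale, the Laplacians with given eigenvectors have $N-2$ parameters, and each missing edge imposes one equation. This suggests that $N-2$ missing edges suffice when the edge set is known, and that $N-1$ suffice when it is not. Theorem 1(i) confirms the first prediction. The second is false.

**Theorem 2 (Sharpness).** *(i) Let $m(G)\le N-3$, and let $L$ be any CGL with edge set $E(G)$ and distinct eigenvalues. Arbitrarily close to $L$ there are CGLs, not proportional to $L$, with the same edges and ordered templates.*

*(ii) For every $N\ge6$ there are connected graphs $G\ne H$, each with $N-1$ missing edges, with the following property. For a nonempty open set of positive weights on $G$, some CGL with edge set $E(H)$ has the same eigenvectors, in the same strict order.*

*Proof.* (i) The matrices in $\mathcal L(G)$ that commute with $L$ form a space of dimension at least $N-1-m(G)\ge2$. Small perturbations within it preserve the signs of the weights and the order of the eigenvalues.

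(ii) Choose distinct nodes $a,p,q,b$ among $3,\dots,N$. Let $G_0$ consist of the clique on $\{3,\dots,N\}$, the edge $1a$, and the edges $2j$ for $j\notin\{1,2,a,p,q\}$. Put
$$G=G_0+1q+2q,\qquad H=G_0+1p+2p.$$
Each has $N-1$ missing edges.

Say that $e_1$ is *cyclic* for $L$ if $e_1,Le_1,\dots,L^{N-1}e_1$ are independent. This is an open condition, and it implies that the eigenvalues are distinct. In that case exactly one matrix commuting with $L$ maps $e_1$ to a prescribed vector. This matrix is a polynomial in $L$, hence symmetric, and it depends rationally on $L$. Let $R=R(L)$ be the one with $Re_1=e_2$.

*Step 1.* We find $L_0$ with positive weights on $G_0$, with $e_1$ cyclic, and with
$$R_{pq}\ne0,\qquad R_{pp}>R_{pq},\qquad R_{qq}>R_{pq}.\tag{6}$$

Consider first the unweighted spanning path $1,a,p,\dots,q,b,2$ in $G_0$. For its Laplacian, $e_1$ is cyclic and $e_p=\psi(L)e_1$ with $\deg\psi=2$. So $Re_p=\psi(L)e_2$ has a nonzero entry at $q$. Hence $R_{pq}$ is a nonzero rational function on $\mathcal L(G_0)$.

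Next put unit weights on $1a,2b,ap,bp$ and on a path from $p$ through the remaining nodes, and put weight $\theta>0$ on $ab$. This Laplacian commutes with the permutation $\Pi$ that exchanges $1\leftrightarrow2$ and $a\leftrightarrow b$. On the vectors fixed by $\Pi$, it is an irreducible tridiagonal matrix that does not depend on $\theta$, with first basis vector $e_1+e_2$. On the span of $e_1-e_2$ and $e_a-e_b$, it equals
$$\begin{pmatrix}1&-1\\-1&2+2\theta\end{pmatrix}.$$
For all but finitely many $\theta$, the two blocks share no eigenvalue. Then $e_1$ is cyclic and $R=\Pi$, so $R_{pp}=R_{qq}=1$ and $R_{pq}=0$. A nearby generic point with positive weights on $G_0$ satisfies (6).

*Step 2.* Let $L\in\mathcal L(G)$ be near $L_0$, with weights $w_{ij}$. The identity $Le_2=RLe_1$ gives
$$w_{2j}=w_{1a}R_{ja}+w_{1q}R_{jq}\qquad(j\ne2).\tag{7}$$
Since $w_{2a}=w_{2p}=0$ and $w_{1a}\ne0$, we obtain $R_{aa}R_{pq}=R_{aq}R_{ap}$. Put $t=-w_{1a}R_{aq}/R_{pq}$, and let $X$ be the matrix commuting with $L$ for which
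$$Xe_1=(w_{1a}+t)e_1-w_{1a}e_a-te_p .$$
The vector $\mathbf 1$ is an eigenvector of $X$ and $\mathbf 1^\top Xe_1=0$, so $X\mathbf 1=0$. As in (7), the weights of $X$ at node $2$ are $x_{2j}=w_{1a}R_{ja}+tR_{jp}$. They vanish for $j=q$ and $j=a$. Thus $X\in\mathcal L(H)$. Using (7) for $j=q$ and $j=p$ gives
$$w_{2q}=w_{1q}R_{qq}-tR_{pq},\qquad x_{2p}=tR_{pp}-w_{1q}R_{pq}.\tag{8}$$
At $L=L_0$ we have $t=0$, and hence $X=L_0$.

*Step 3.* Keep the weights of $L_0$, and set $w_{1q}=\epsilon$ and $w_{2q}=\epsilon\,(R_{qq}-R_{pq})(L_0)$. By (8),
$$x_{1p}=t=\epsilon+O(\epsilon^2),\qquad x_{2p}=\epsilon\,(R_{pp}-R_{pq})(L_0)+O(\epsilon^2).$$
For small $\epsilon>0$, (6) shows that $L$ and $X$ have positive weights on $G$ and $H$, respectively. They commute and are both close to $L_0$, so their eigenvalues are in the same strict order. All these inequalities persist under small changes of $L$ in $\mathcal L(G)$. ∎

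For sufficiently long dynamics, these ambiguities are present in the snapshots themselves.

**Proposition 2.** *Let $L_0$ be a CGL with distinct eigenvalues. Let $h_1,\dots,h_M$ be admissible for $L_0$, each with at least $N-1$ distinct rates. If $L$ and $X$ are commuting CGLs close enough to $L_0$, there are filters $\tilde h_k$ of the same durations, admissible for $X$, with $\tilde h_k(X)=h_k(L)$ for all $k$.*

*Proof.* The matrices $L$ and $X$ have the same ordered eigenvectors, so it suffices to match the filter values at their $N-1$ positive eigenvalues. We have
$$\frac{\partial\log h(\lambda_i)}{\partial\alpha_t}=\frac1{\alpha_t-1/\lambda_i}.$$
For $N-1$ distinct rates this is a nonsingular Cauchy matrix, and the implicit function theorem applies. ∎

## VI. Network inference from snapshots

### A. Solution to Problem 2: Search a list of edge sets

Let $d$ be an upper bound on the *minimum* degree of $G$. The choice $d=N-1$ is always valid.

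**Algorithm 1.** *Input:* snapshots, degree bound $d$, tolerance $\epsilon$.

1. Compute the eigenvectors $U$ of $S_M$, sorted by decreasing eigenvalue.
2. For each set $J$ of $N-2$ node pairs, at least $N-1-d$ of which share a node, find $\gamma\ne0$ with $\gamma_1=0$ such that $U\operatorname{diag}(\gamma)U^\top$ vanishes on $J$. Sort all pairs by decreasing magnitude of their entry in this matrix, and add every initial segment to a list.
3. Find a smallest edge set in the list that supports a CGL $\hat L$ with $\operatorname{tr}\hat L=1$ at Frobenius distance at most $\epsilon$ from $\mathcal K(U)$. Return $\hat L$.

The list has at most $N^{3d+1}$ members, and each requires one convex feasibility problem. Their number is therefore polynomial as soon as one node has bounded degree.

**Theorem 3 (Exact edge recovery).** *Let Assumptions 1 and 2 hold with $m(G)\ge N$, and put $g=\min_i\,[f_M(\lambda_i)-f_M(\lambda_{i+1})]$. There are constants $\chi,\epsilon_0>0$, depending only on $L$, with the following property. If $0<\delta<1$ and*
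$$\frac{8N^{3/2}}{g\sqrt{M\delta}}\le\epsilon\le\epsilon_0,$$
*then, with probability at least $1-\delta$, the edge set of $\hat L$ is $E(G)$ and $\|\hat L-L/\operatorname{tr}L\|_F\le\chi\epsilon$.*

*Proof.* Rescale $L$ and the rates so that $\operatorname{tr}L=1$. The snapshots are independent Gaussian vectors with covariances at most $\sigma^2I$, so $\mathbb E\|S_M-\mathbb ES_M\|_F^2\le2\sigma^4N^2/M$. By the Davis–Kahan theorem in the form of [16, Corollary 1], the signs of the columns of $U$ can be chosen so that
$$\|u_i-v_i\|\le\frac{2^{3/2}\|S_M-\mathbb ES_M\|_2}{\sigma^2g}.$$
Markov's inequality then gives $\|U-V\|_F\le\epsilon/2$ with probability at least $1-\delta$. On this event,
$$\|U\Gamma U^\top-V\Gamma V^\top\|_F\le\epsilon\quad\text{for all diagonal }\Gamma\text{ with }\|\Gamma\|_F\le1.\tag{9}$$

We first show that $E(G)$ is in the list. Regard the entries of $V\operatorname{diag}(\gamma)V^\top$ as linear forms in $\gamma_2,\dots,\gamma_N$, with $\gamma_1=0$. The $N-1$ off-diagonal forms in any one row are independent, because the row sums to zero and $V$ has no zero entry. By Lemma 2, the forms of the missing edges have rank $N-2$. Extend the missing edges at a node of degree at most $d$ to a basis $J$ of these forms. For this $J$, Step 2 applied to $V$ returns a multiple of $L$. By continuity, $E(G)$ is in the list if $\epsilon_0$ is small.

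By (9), $L$ is feasible in Step 3, so $\hat L$ has at most $|E(G)|$ edges. The projection of $\hat L$ onto the cone $\mathcal K(U)$ has norm at most $\|\hat L\|_F\le1$. Hence (9) shows that $\hat L$ is within $2\epsilon$ of $\mathcal K(V)$.

The CGLs with unit trace and at most $|E(G)|$ edges form a compact set. By Theorem 1(ii), this set meets $\mathcal K(V)$ only at $L$. For small $\epsilon_0$, the matrix $\hat L$ is therefore so close to $L$ that it contains every edge of $G$, and hence no other edge.

Finally, $\hat L-L$ is a traceless element of $\mathcal L(G)$. By Lemma 2, the distance to $\operatorname{span}\{v_iv_i^\top\}$ is a norm on such elements. For $\hat L-L$ this distance is at most $2\epsilon$, and equivalence of norms gives $\chi$. ∎

If the durations are bounded and the rates stay in a compact subset of $(0,1/\lambda_N)$, then $g$ is bounded away from zero uniformly in $M$. The choice $\epsilon=M^{-1/2}\log M$ then recovers $E(G)$ with probability tending to one, without knowledge of the dynamics.

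### B. Solution to Problem 3: Interpolate the filter

**Corollary 1.** *Let Assumption 2 hold with $m(G)\ge N$, and let $X$ be a nonzero CGL with at most $|E(G)|$ edges. Let $h$ and $\tilde h$ be admissible for $L$ and $X$, with durations $T,\tilde T\le N-1$, and let $\sigma,\tilde\sigma>0$. If*
$$\tilde\sigma^2\tilde h(X)^2=\sigma^2h(L)^2,$$
*then $\tilde\sigma=\sigma$, $\tilde T=T$ and $X=cL$ for some $c>0$. Moreover, the rates satisfy $\{c\tilde\alpha_t\}=\{\alpha_t\}$ as multisets.*

*Proof.* Comparing the largest eigenvalues gives $\tilde\sigma=\sigma$. As noted in Section III, $X\in\mathcal K(V)$, so $X=cL$ by Theorem 1(ii). The polynomials $\tilde h(c\lambda)$ and $h(\lambda)$ are positive at the $N$ eigenvalues of $L$, and so they agree there. Their degrees are at most $N-1$, so they are identical and have the same roots. ∎

The bound on the duration is necessary. With $T\ge N$ distinct rates, the Jacobian in Proposition 2 has rank $N-1<T$, so a continuum of rate sequences produces the same $h(L)$.

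## VII. Conclusions

For generic weights, a connected network with at least $N$ missing edges is the unique sparsest network with its ordered Laplacian eigenvectors. For $N\ge6$, no smaller number gives this guarantee for all topologies.

Three questions remain open:

1. Which graphs with exactly $N-2$ or $N-1$ missing edges admit an equally sparse competitor with the same ordered templates?
2. How do the constants in Theorem 3, which we obtained by compactness, grow with $N$?
3. When does the convex relaxation of [1] return the solution whose uniqueness is proved here?

## Appendix: Proof of Lemma 1

We use the following specialization theorem [17, Ch. VII, §2]. Let $A$ be an integrally closed domain with a maximal ideal $\mathfrak p$, and let $F\in A[x]$ be monic and irreducible. If $F \bmod\mathfrak p$ has no repeated root, then its Galois group over $A/\mathfrak p$ embeds, as a permutation group of the roots, in the Galois group of $F$ over the fraction field of $A$. A similar combination of irreducibility and specialization is used for Tutte polynomials in [12].

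*Irreducibility.* The characteristic polynomial $F$ of $L(w)$ on $W$ is monic in $x$, homogeneous in $(x,w)$, and of degree one in each $w_i$. The coefficient of $w_ix^{n-1}$ is $-\|b_i\|^2$, and that of $w_iw_jx^{n-2}$ is $\|b_i\|^2\|b_j\|^2-(b_i^\top b_j)^2$.

Suppose that $F=F_1F_2$ with monic factors of positive degree in $x$. By Gauss's lemma both lie in $\mathbb Q[w][x]$. They are homogeneous, and each $w_i$ occurs in exactly one of them. If $w_i$ and $w_j$ occur in different factors, the coefficient of $w_iw_jx^{n-2}$ is $\|b_i\|^2\|b_j\|^2$, so $b_i\perp b_j$. Since the space is connected, one factor contains no $w_i$ and is a power of $x$. This is impossible, because $\sum_i b_ib_i^\top$ is nonsingular on $W$.

*The Galois group.* We use induction on $n$, the case $n=1$ being trivial. If some of the $b_i$ span a nonzero proper subspace of $W$, then by connectedness another $b_j$ is neither in that subspace nor orthogonal to it. We can thus choose, one at a time, $n-1$ independent vectors $b_i$ that generate a connected space.

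Let $w'$ be their weights and $w''$ the remaining weights. Apply the specialization theorem with $A=\mathbb Q(w')[w'']$ and $\mathfrak p=(w'')$. The reduction of $F$ is $x\tilde F(x)$, where $\tilde F(0)\ne0$ and, by induction, $\tilde F$ is irreducible with group $S_{n-1}$. So the Galois group of $F$ is transitive and contains all permutations fixing one root. It is therefore $S_n$.

*Consequences.* Irreducibility gives distinct eigenvalues. For a nonzero rational $z\in W$, the monic polynomial $\psi\in\mathbb F[x]$ of least degree with $\psi(L)z=0$ divides $F$, so it equals $F$. Thus $z,Lz,\dots,L^{n-1}z$ span $W$, which proves (a).

For (b), the matrices $I_W,L,\dots,L^{n-1}$ form a basis of $\mathcal A$. A matrix in $\mathcal A$ with entries in $\mathbb F$ has coefficients in $\mathbb F$ in this basis, which gives $\varphi$. If $\varphi(\lambda_k)=\varphi(\lambda_l)$ for one pair $k\ne l$, the Galois action gives this equality for every pair. ∎
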